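# Changepoint estimation with heterogeneous missingness and dependent noise: observation probabilities as exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of a sparse change in mean $\theta$ in a high-dimensional time series of length $n$, where entries of row $j$ are observed independently with probability $q_j$. For white Gaussian noise, Follain, Wang and Samworth obtained error bounds governed by $\sum_j q_j\theta_j^2$, and suggested that their `MissInspect` method can be used unchanged with stationary noise. We take independent rows of stationary Gaussian noise whose known spectral density equals $1+K^2$ on a band containing a fixed fraction $b$ of all frequencies, and $1$ elsewhere. The observation probabilities then act as exponents. When the non-zero $|\theta_j|$ lie in $[1,K]$, the relevant quantity is
$$\Psi=\sum_{j:\theta_j\ne0} q_j\,(|\theta_j|/K)^{r(q_j)},$$
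where $r(q)$ is determined by an explicit equation and decreases continuously from $2$ to $0$ as $q$ increases to $b$.

For a high-frequency band, under a sample size condition, the minimax error is $1/\Psi$ up to a factor $K^{o(1)}\log n$ and an additive term polylogarithmic in $K$. A polynomial-time estimator attains this rate, while `MissInspect` can miss it by a factor $K^{2-r(q)-o(1)}$, even for one series. For a low-frequency band there is an abrupt transition. If $\Psi\le K^{-\epsilon}$ and $K$ is large, the rate for white noise of variance $K^2$ is essentially unimprovable. If $\Psi\ge K^{\epsilon}\log n$ and $K$ is large, an interior changepoint can be recovered exactly when the two means are known.

*Key words*: band-limited interpolation; changepoint estimation; minimax lower bound; missing data; temporal dependence

## 1 Introduction

Data streams recorded by many instruments are seldom complete, and their errors are seldom independent over time. Taken separately, each feature has a simple effect on inference about a mean. With complete data and a continuous, positive spectral density, the sample mean is asymptotically efficient (Grenander, 1954), so only the spectrum at frequency zero matters. With white noise, missing entries reduce the sample size of each series.

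Follain, Wang and Samworth (2022), henceforth FWS, made the second statement precise for high-dimensional changepoints. Suppose that the noise has variance $\sigma^2$, the mean changes by a sparse vector $\theta$, and row $j$ is observed with probability $q_j$. Under sample size conditions, a variant of their `MissInspect` algorithm has error of order $(\sigma^2+\|\theta\|_\infty^2)/\|\theta\|_{2,\boldsymbol q}^2$ up to a logarithm, where $\|\theta\|_{2,\boldsymbol q}^2=\sum_jq_j\theta_j^2$. They also give a matching lower bound for signals of comparable size. Their Section 5 suggests that stationary Gaussian noise calls for no change to the method.

We ask how far their rate can be improved when both features are present. Our noise is the sum of unit white noise and an independent component with spectral level $K^2$ on a band of relative width $b$. Adding further noise makes the errors white with variance $1+K^2$, so the results of FWS yield the rate $K^2/\|\theta\|_{2,\boldsymbol q}^2$ for $\|\theta\|_\infty\le K$. Removing the band yields the lower bound $1/\|\theta\|_{2,\boldsymbol q}^2$. We determine the correct power of $K$ within this gap.

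Section 2 defines the model, an exponent $r(q)\in[0,2]$, a functional $\Psi$ and an estimator for known $K$ and $b$. Section 3 states the results. When the band occupies the highest frequencies and the sample is large enough, Theorems 1 and 2 show that the minimax error is essentially $1/\Psi$. For $\|\theta\|_\infty\le1$, the weights $q_j$ of FWS become $q_jK^{-r(q_j)}$. For $1\le|\theta_j|\le K$, the square $\theta_j^2$ is also replaced by $|\theta_j|^{r(q_j)}$. Proposition 1 shows that `MissInspect` need not attain this rate. When the band occupies the lowest frequencies, Theorem 3 shows that the same $\Psi$ marks a transition between the FWS rate and exact recovery with known means. Section 4 discusses extensions and limitations. The proofs are in Section 5 and the Appendix.

The exponent comes from rare events. When $q<b$, a typical stretch of a row contains too few observations for the band to be filtered out. Occasionally a stretch of length $O(\log K)$ is observed densely enough to attenuate the band by a factor $y$. This has probability roughly $y^{-r(q)}$ when $0<r(q)<2$, and these stretches then carry most of the information. Our lower bound shows that no other configuration of observations does better.

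The closest earlier work is FWS, which builds on Wang and Samworth (2018). Liu and Chen (2026) give graph-based tests for independent, partially observed vectors, and Wang et al. (2026) treat temporally dependent high-dimensional data. Missingness and temporal dependence appear together in Xu, Dubey and Yu (2021), for online network changepoints, and in Bastian and Kutta (2026), for functional time series. We know of no earlier determination of how the minimax changepoint error depends jointly on the spectrum and the observation probabilities.

The threshold $q=b$ is the classical critical sampling density (Landau, 1967). The ill-conditioning caused by deterministic clusters of samples has been studied by Slepian (1978), Donoho (1992), Barnett (2022) and Shah and Urschel (2026). Nordio, Chiasserini and Viterbo (2007) observed numerically a power law for small eigenvalues under random sampling. Our lower bound borrows two ideas from complex analysis. One is the duality between subharmonic minorants and Jensen measures, familiar from Beurling–Malliavin theory (Koosis, 1996). The other is the use of harmonic majorants to prove sharp inequalities for conjugate functions (Davis, 1974; Baernstein, 1978).

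We end with some notation. Write $[n]=\{1,\dots,n\}$, and let $\mathbb T$ be the unit circle with its uniform probability measure. For a finitely supported sequence $a$, let $\|a\|_0$ be the size of its support, and put
$$\hat a(\lambda)=\sum_ta_te^{\mathrm it\lambda},\qquad \|a\|_g^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat a(\lambda)|^2g(\lambda)\,d\lambda .$$
A *$q$-random* subset of a set of integers contains each element independently with probability $q$. Outside the Appendix, the positive constants $c,C$ depend only on $b$ and $\epsilon$, and may change from line to line.

## 2 Model and methodology

We observe $(X\circ\Omega,\Omega)$, where $\circ$ is the entrywise product. The matrix $\Omega=(\omega_{j,t})\in\{0,1\}^{p\times n}$ is independent of $X$ and has independent entries $\omega_{j,t}\sim\mathrm{Bern}(q_j)$, with $q_j\in(0,1]$. The data satisfy
$$X_{j,t}=\mu_j+\theta_j\mathbb 1_{\{t>z\}}+W_{j,t},$$
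where $z\in[n-1]$ and $1\le\|\theta\|_0\le k$. Put $\tau=\min(z,n-z)/n$. The rows of $W$ are independent, centred, stationary Gaussian sequences with covariances
$$\Gamma_{s,t}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(s-t)\lambda}f(\lambda)\,d\lambda,\qquad f=1+K^2\mathbb 1_E .$$
Here $K\ge1$, $b\in(0,1)$, and $E$ is either the *high band* $\{\pi(1-b)\le|\lambda|\le\pi\}$ or the *low band* $\{|\lambda|\le\pi b\}$.

To define the exponent, let
$$\Pi_q(x)=\frac{qe^x}{1-q+qe^x},\qquad F(q,r)=\frac2\pi\int_0^\infty\frac{\Pi_q(rs)}{\cosh s}\,ds. \tag{1}$$
On $(0,1)\times[0,\infty)$, the function $F$ is continuous and strictly increasing in each argument. Moreover, $F(q,0)=q$ and $F(0+,r)=0$. Let $q_*\in(0,b)$ solve $F(q_*,2)=b$, and define
$$r(q)=\begin{cases}2&\text{if }q\le q_*,\\ \text{the solution $r$ of }F(q,r)=b&\text{if }q_*<q<b,\\ 0&\text{if }q\ge b.\end{cases}$$
For example, if $b=1/2$, then $q_*\approx0.117$, and $r(q)=1$ at $q\approx0.25$. Finally, set
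$$\psi(x,q)=q\min\Bigl\{1,\ \frac{\min(x^2,|x|^{r(q)})}{K^{r(q)}}\Bigr\},\qquad \Psi=\sum_{j=1}^p\psi(\theta_j,q_j),$$
with $\psi(0,q)=0$.

Our estimator, designed for the high band, weights short blocks by their realised precision. Let $\ell=\lceil\log^2(eK)\rceil$ and $N=\lfloor n/\ell\rfloor$, and divide $[N\ell]$ into $N$ consecutive blocks of length $\ell$. Put
$$D_\ell=\frac{8\pi\ell^3}{1-|\cos\pi b|}.$$
Let $\Gamma'$ be the block-diagonal part of $\Gamma$ on $[N\ell]$. By Lemma 1, $D_\ell\Gamma'-\Gamma$ is positive semi-definite there. We add independent $\mathcal N(0,D_\ell\Gamma'-\Gamma)$ noise to each row, obtaining data $\tilde X$ with independent blocks.

If $S$ is the set of times observed in block $i$ of row $j$, define
$$I_{j,i}=\frac{\mathbf 1^\top\Gamma_{S,S}^{-1}\mathbf 1}{D_\ell},\qquad Y_{j,i}=\frac{\mathbf 1^\top\Gamma_{S,S}^{-1}\tilde X_{j,S}}{\mathbf 1^\top\Gamma_{S,S}^{-1}\mathbf 1},$$
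with both equal to zero if $S$ is empty. The pairs $(I_{j,i},Y_{j,i})$ are independent. If $S$ is non-empty and the mean is constant on the block, then given $\Omega$, the variable $Y_{j,i}$ is Gaussian with that mean and variance $1/I_{j,i}$.

For an interval $J\subseteq[N]$, and with $\Lambda=6\log(pn)$, put
$$\bar Y_{j,J}=\frac{\sum_{i\in J}I_{j,i}Y_{j,i}}{\sum_{i\in J}I_{j,i}},\qquad s_{j,J}=\Bigl(\frac{\Lambda}{\sum_{i\in J}I_{j,i}}\Bigr)^{1/2}.$$
These are read as $0$ and $\infty$ respectively if the denominator vanishes. Row $j$ *separates* $J$ and $J'$ if $|\bar Y_{j,J}-\bar Y_{j,J'}|>4(s_{j,J}+s_{j,J'})$. The first step below uses the narrowest-interval idea of Baranowski, Chen and Fryzlewicz (2019).

**Algorithm 1.**

1. Find a shortest interval $\{i_1,\dots,i_2\}\subseteq[N]$ containing two intervals that some row separates. If there is none, return $\lfloor n/2\rfloor$.
2. Let $J_-=\{1,\dots,i_1-1\}$ and $J_+=\{i_2+1,\dots,N\}$. Let $\hat{\mathcal R}$ be the set of rows separating $J_-$ and $J_+$. Put $\hat\theta_j=\bar Y_{j,J_+}-\bar Y_{j,J_-}$ and $\hat m_j=(\bar Y_{j,J_+}+\bar Y_{j,J_-})/2$.
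3. Compute $V_i=\sum_{j\in\hat{\mathcal R}}I_{j,i}\hat\theta_j(Y_{j,i}-\hat m_j)$ for $i_1\le i\le i_2$.
4. Let $\hat\imath$ minimise $\sum_{i'=i_1}^{i}V_{i'}$ over $i_1-1\le i\le i_2$, and return $\hat z=\ell\hat\imath$.

The algorithm runs in polynomial time and does not use $\mu,\theta,k,\tau$ or $\boldsymbol q$.

## 3 Theoretical guarantees

Throughout, $\epsilon\in(0,1)$ is arbitrary. We begin with the upper bound.

**Theorem 1.** *Let $E$ be the high band. There is a constant $C$ such that, if*
$$n\tau\Psi\ge CK^\epsilon k\log(pn), \tag{2}$$
*then the output of Algorithm 1 satisfies*
$$\mathbb P\Bigl(|\hat z-z|>\ell+\frac{CK^\epsilon\log n}{\Psi}\Bigr)\le\frac4n .$$

The corresponding lower bound needs no sample size condition. It applies to randomised estimators that know every parameter except $z$.

**Theorem 2.** *Let $E$ be the high band. There is a constant $c$ such that, whenever $1\le z_1<z_2\le n-1$ and $z_2-z_1\le cK^{-\epsilon}/\Psi$, every estimator $\tilde z$ satisfies*
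$$\max_{z\in\{z_1,z_2\}}\mathbb P_z\Bigl(|\tilde z-z|\ge\frac{z_2-z_1}2\Bigr)\ge\frac14. \tag{3}$$
*In particular, for $n\ge4$,*
$$\inf_{\tilde z}\max_{n/4\le z\le3n/4}\mathbb E_z|\tilde z-z|\ge\frac18\Bigl\lfloor\min\Bigl(\frac{cK^{-\epsilon}}{\Psi},\frac n4\Bigr)\Bigr\rfloor .$$

Up to factors $K^{\epsilon}$, there are therefore three kinds of row.

- If $q_j\le q_*$, the band is as harmful as white noise of variance $K^2$.
- If $q_j\ge b$, the band is harmless.
- If $q_*<q_j<b$ and $1\le|\theta_j|\le K$, the row contributes $q_j(|\theta_j|/K)^{r(q_j)}$, with $0<r(q_j)<2$.

In the last range, no weighted Euclidean norm describes the difficulty. Take all $q_j=q\in(q_*,b)$ and $k\le K^{r(q)}$. A change of size $1$ in $k$ rows has $\Psi=qkK^{-r(q)}$. A change of size $\sqrt k$ in one row has the same Euclidean norm, but its $\Psi$ is smaller by a factor $k^{1-r(q)/2}$.

The MissCUSUM statistic of FWS compares unweighted averages of the observed entries on the two sides of each time. Missingness spreads the band over all frequencies (cf. Parzen, 1963). Indeed, for the high band,
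$$n^{-1}\operatorname{Var}\Bigl(\sum_{t=1}^n\omega_{j,t}W_{j,t}\Bigr)\to q_j\{1+b(1-q_j)K^2\}.$$
When $p=1$, no projection is needed, and `MissInspect` (Algorithm 1 of FWS) maximises the absolute MissCUSUM series.

**Proposition 1.** *Let $E$ be the high band, $p=1$ and $z=\lfloor n/2\rfloor$, and fix $q\in(0,1)$. Suppose that, as $n\to\infty$, we have $K^2/\theta^2\to\infty$, $K^2/\theta^2=o(n)$ and $h=o(K^2/\theta^2)$. Then, with probability at least $1/2-o(1)$, no maximiser of the absolute MissCUSUM series lies within distance $h$ of $z$.*

For instance, let $\theta=1$ and $K=n^\gamma$ with $0<\gamma<1/2$. The error of `MissInspect` is then not $o_P(K^2)$, whereas the minimax error is $K^{r(q)+o(1)}$.

The low band represents a slowly varying background. It cannot be filtered out without removing the mean, but a dense stretch of observations that straddles $z$ can reveal the jump.

**Theorem 3.** *Let $E$ be the low band. There is a constant $c$ with the following properties.*

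*(a) If $\Psi\le cK^{-\epsilon}$, then (3) holds for every estimator whenever $1\le z_1<z_2\le n-1$ and $z_2-z_1\le cK^{2-\epsilon}/\|\theta\|_{2,\boldsymbol q}^2$.*

*(b) If $\mu$ and $\theta$ are known and $n\tau\ge\ell$, then the maximum likelihood estimator satisfies $\mathbb P(\hat z_{\mathrm{ML}}\ne z)\le n\exp(-cK^{-\epsilon}\Psi)$.*

To see the transition, take a unit change in $k$ rows, all $q_j=q\in(q_*,b)$, $n=\lceil K^3\rceil$ and $\tau\ge1/4$. Fix $\delta>0$ and let $K\to\infty$. If $k\le K^{r(q)-\delta}$, the minimax error is at least of order $K^{2-r(q)}$. If $k\ge K^{r(q)+\delta}$, the maximum likelihood estimator is exact with probability tending to one.

## 4 Extensions

The discontinuity of $f$ is inessential. Suppose that a known spectral density lies between two of our densities, with the same $K$ and type of band, and with widths $b_1\le b_2$. Since the statistician can add independent noise, our lower bounds hold with $b_1$, and our upper bounds can be attained with $b_2$. The exponent is continuous in $b$, so smooth spectra with a steep transition behave in the same way.

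Several questions remain open. We have not identified the subpolynomial factors hidden in $K^\epsilon$, and we assume independent rows with a known spectrum. Theorem 3(b) also assumes known means. A seasonal component at an interior frequency occupies two arcs rather than one, and our argument does not identify its exponent.

## 5 Proof of main results

For a finite set $S\subset\mathbb Z$ and a real sequence $a$, define
$$\mathcal I_S(a)=a_S^\top\Gamma_{S,S}^{-1}a_S=\max_w\frac{(\sum_tw_ta_t)^2}{\|w\|_f^2}, \tag{4}$$
where the maximum is over non-zero real $w$ supported on $S$, and $\mathcal I_\emptyset=0$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathcal I_S(a)\le\|U\|_{1/f}^2\quad\text{whenever $U$ is finitely supported and }U_S=a_S. \tag{5}$$

Let $S_j$ be the set of times observed in row $j$, and let $a=\mathbb 1_{(z_1,z_2]}$. Given $\Omega$, the observed data under $z_1$ and $z_2$ are Gaussian with a common covariance. The squared Mahalanobis distance between their means is
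$$\Delta^2=\sum_{j=1}^p\theta_j^2\,\mathcal I_{S_j}(a). \tag{6}$$

### 5.1 Proof of Theorem 1

We first bound from below the information in one block.

**Proposition 2.** *Let $E$ be the high band, and let $S$ be a $q$-random subset of $[\ell]$. For all $x\in\mathbb R$ and $q\in(0,1]$,*
$$\mathbb E\min\{1,x^2\mathcal I_S(\mathbf 1)\}\ge cK^{-\epsilon}\psi(x,q).$$

*Proof.* If $1\in S$, then $\mathcal I_S(\mathbf 1)\ge1/(2K^2)$. The expectation is therefore at least $(q/2)\min(1,x^2/K^2)$. This suffices if $|x|\ge K$, if $r(q)=2$, or if $K$ is bounded by a constant.

Otherwise, put $\delta=\epsilon/2$. Let $r'$ be the smallest multiple of $\delta$ strictly greater than $r(q)$, and let $q'$ solve $F(q',r')=b$. Then $q'\le q$, and only finitely many pairs $(q',r')$ occur.

Put $\bar x=\max(1,|x|)$ and $y=K/\bar x$, and apply Lemma 2 with $(q',r',\delta)$. Its condition on $\ell$ holds for large $K$, and its event is increasing in $S$. So, with probability at least $cy^{-r(q)-\epsilon}$, there is a $w$ supported on $S$ with $\sum_tw_t=1$ and
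$$\|w\|_f^2\le4+K^2/y^2\le5\bar x^2.$$
By (4), the expectation is at least $cK^{-\epsilon-r(q)}x^2\bar x^{r(q)-2}$. The result follows because $x^2\bar x^{r(q)-2}=\min(x^2,|x|^{r(q)})$. ∎

*Proof of Theorem 1.* Let $\alpha_j=\mathbb E\min(1,\theta_j^2I_{j,1})$ and $\alpha=\sum_j\alpha_j$. Since $\ell D_\ell$ is polylogarithmic in $K$, Proposition 2 with $\epsilon/2$ gives $\alpha/\ell\ge cK^{-\epsilon}\Psi$.

Put $N_0=\lfloor n\tau/(4\ell)\rfloor$. As $\Psi\le k$, condition (2) with $C$ large ensures that $N_0\ge2$ and $N_0\alpha\ge404k\Lambda$. Hence the set $\mathcal R=\{j:N_0\alpha_j\ge202\Lambda\}$ satisfies
$$\sum_{j\in\mathcal R}\alpha_j\ge\alpha/2 .$$
Let $i_*=\lceil z/\ell\rceil$. There are at least $3N_0$ blocks on each side of $i_*$. Consider two events.

- $\mathcal E_1$: for every $j$ and every non-empty interval $J$ not containing $i_*$, the average $\bar Y_{j,J}$ is within $s_{j,J}$ of the mean of row $j$ on $J$.
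- $\mathcal E_2$: for every $j\in\mathcal R$ and every interval $J$ with $|J|\ge N_0$, we have $s_{j,J}<|\theta_j|/10$.

The Gaussian tail bound gives $\mathbb P(\mathcal E_1^c)\le pn^2e^{-\Lambda/2}\le1/n$. For $j\in\mathcal R$ and $|J|=N_0$, Chernoff's bound shows that
$$\sum_{i\in J}\min(1,\theta_j^2I_{j,i})\ge N_0\alpha_j/2\ge101\Lambda,$$
except with probability at most $e^{-25\Lambda}$. Thus $\mathbb P(\mathcal E_2^c)\le1/n$.

On $\mathcal E_1\cap\mathcal E_2$, no row separates two intervals on the same side of $i_*$. Every row in $\mathcal R$ separates any two intervals of length at least $N_0$ on opposite sides. The interval in Step 1 therefore contains $i_*$ and has length at most $2N_0+1$. It follows that $|J_\pm|\ge N_0$ and $\mathcal R\subseteq\hat{\mathcal R}$.

Now fix deterministic $i_1\le i_*\le i_2$, and define the quantities in Steps 2 and 3 from this pair. Condition on the blocks outside $\{i_1,\dots,i_2\}$. Suppose that they satisfy $\mathcal R\subseteq\hat{\mathcal R}$ and the inequalities of $\mathcal E_1$ for $J_\pm$. For $j\in\hat{\mathcal R}$, we have $s_{j,J_-}+s_{j,J_+}<|\hat\theta_j|/4$, so
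$$\hat\theta_j(\mu_j+\theta_j-\hat m_j)\ge\frac{\hat\theta_j^2}4,\qquad \hat\theta_j(\mu_j-\hat m_j)\le-\frac{\hat\theta_j^2}4,\qquad|\theta_j|\le\frac54|\hat\theta_j|.$$
The $V_i$ are conditionally independent. For $i>i_*$, the Gaussian moment generating function yields
$$\mathbb Ee^{-V_i/4}\le\prod_{j\in\hat{\mathcal R}}\mathbb Ee^{-I_{j,i}\hat\theta_j^2/32}\le\prod_{j\in\mathcal R}\mathbb Ee^{-I_{j,i}\theta_j^2/50}\le e^{-\alpha/102},$$
where we used $e^{-x/50}\le1-\min(1,x)/51$. The same bound holds for $\mathbb Ee^{V_i/4}$ when $i<i_*$.

Put $h_0=408\log n/\alpha$. For $h\ge h_0$ within the range of the interval, each of the events
$$\sum_{i=i_*+1}^{i_*+h}V_i\le0,\qquad\sum_{i=i_*-h}^{i_*-1}V_i\ge0$$
has conditional probability at most $n^{-4}$. A union bound over $i_1,i_2,h$ costs at most $2/n$. When none of these events occurs, the minimiser satisfies $i_*-1-h_0<\hat\imath<i_*+h_0$, whatever the value of $V_{i_*}$. Hence $|\hat z-z|\le\ell(1+h_0)$ with probability at least $1-4/n$. ∎

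### 5.2 Proof of Theorem 2

The main step is a converse to Proposition 2.

**Proposition 3.** *Let $E$ be either band, and let $S$ be a $q$-random subset of $[n]$. For all $x\in\mathbb R$, $q\in(0,1]$ and finitely supported real $a$ with $\|a\|_\infty\le1$,*
$$\mathbb E\min\{1,x^2\mathcal I_S(a)\}\le CK^\epsilon\|a\|_0\,\psi(x,q).$$

*Proof.* Extend $S$ to a $q$-random subset $\bar S$ of $\mathbb Z$, and put $\delta=\epsilon/4$. We construct a real sequence $u$, supported on $[-L,L]$ for a deterministic $L\le C\log(eK)$ and determined by $\bar S\setminus\{0\}$. It will satisfy $u_0=1$ and vanish on $\bar S\setminus\{0\}$, and $M=\|u\|_{1/f}$ will satisfy
$$M\le1,\qquad\mathbb EM^{r(q)}\le CK^{3\delta-r(q)}\log^5(eK). \tag{7}$$

If $r(q)<2\delta$, take $u=\mathbb 1_{\{0\}}$ and $L=0$. Otherwise, let $r'$ be the largest multiple of $\delta$ with $r'+\delta\le r(q)$. Let $q'$ solve $F(q',r'+\delta)=b$, so that $q'\ge q$. Put $\beta=\{F(q',r')+b\}/2<b$. Only finitely many triples $(q',r',\beta)$ occur.

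Apply Lemma 4 with this triple. Its variable $\mathcal M$ is increasing in $\bar S$, so its bound also holds at observation probability $q$. Take $L=\lceil A\log(eK)\rceil$ and $P=2L+1$, with the constant $A$ so large that
$$e^{-c_0P}\le K^{-2},\qquad\cos^{2L}\{\pi(b-\beta)/2\}\le K^{-1}.$$
Then choose $\eta$ so small that $e^{\eta P}\le CK^\delta$. We obtain $\mathbb P(\mathcal M>y)\le CK^\delta y^{-r'}$ for $1\le y\le K$, and hence
$$\mathbb E\min(\mathcal M,K)^{r'}\le CK^\delta\log(eK). \tag{8}$$

When $\mathcal M<\infty$, let $T$ be a polynomial attaining it. Let $d=\lfloor\beta P\rfloor$, and let $\lambda_0\in\{0,\pi\}$ be the centre of $E$ on the circle. Define
$$u_t=\chi_t\operatorname{Re}\bigl\{e^{\mathrm i(\lambda_0-\pi d/P)t}\,T(e^{2\pi\mathrm it/P})\bigr\},\qquad\chi_t=\binom{2L}{L+t}\Big/\binom{2L}{L}.$$
This sequence has the required values and support. The factor multiplying $\chi_t$ is a combination of exponentials with frequencies within $\pi\beta$ of $\lambda_0$. The moduli of its coefficients sum to at most $P\mathcal M$.

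Since $|\hat\chi(\lambda)|\le P\cos^{2L}(\lambda/2)$, we have $|\hat u|\le P^2\mathcal M$ on $E$ and $|\hat u|\le P^2\mathcal M/K$ off $E$. Thus $\|u\|_{1/f}\le P^2\mathcal M/K$. If this bound exceeds $1$, or if $\mathcal M=\infty$, use $\mathbb 1_{\{0\}}$ instead. Then $M\le1$ and $M\le P^2\min(\mathcal M,K)/K$. As $M^{r(q)}\le M^{r'}$ and $r'>r(q)-2\delta$, (7) follows from (8).

Let $u^{(t)}$ and $M_t$ be given by the same construction centred at $t$. The sequence $U=\sum_{t\in S}a_tu^{(t)}$ agrees with $a$ on $S$. Group its terms by the residue of $t$ modulo $P=2L+1$. The Cauchy–Schwarz inequality, Lemma 1 and (5) give
$$\mathcal I_S(a)\le PD_P\sum_{t\in S}a_t^2M_t^2 .$$
Each $M_t$ is independent of the event $\{t\in S\}$. Since $M_t\le1$ and $r(q)\le2$,
$$\min(1,x^2M_t^2)\le\min\bigl\{1,\ \min(x^2,|x|^{r(q)})M_t^{r(q)}\bigr\}.$$
Taking expectations, and using (7) and $PD_P\le C\log^4(eK)$, completes the proof. ∎

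*Proof of Theorem 2.* The law of $\Omega$ does not depend on $z$. Given $\Omega$, the total variation distance between the two observed laws is at most $\min(1,\Delta)$. So, by (6), the unconditional distance satisfies
$$d_{\mathrm{TV}}^2\le\mathbb E\min(1,\Delta^2)\le\sum_{j=1}^p\mathbb E\min\{1,\theta_j^2\mathcal I_{S_j}(a)\}. \tag{9}$$
By Proposition 3, this is at most $CK^\epsilon(z_2-z_1)\Psi$, which is at most $1/4$ for small $c$. The two probabilities in (3) sum to at least $1-d_{\mathrm{TV}}\ge1/2$, which proves (3). The final assertion follows on taking $z_1=\lceil n/4\rceil$. ∎

### 5.3 Proof of Proposition 1

We omit the row index, and assume without loss of generality that $\mu=0$ and $\theta>0$. Choose an integer $H$ with $h+1=o(H)$ and $H=o(K^2/\theta^2)$. Put $n_t=\sum_{s\le t}\omega_s$ and $Z_t=\sum_{s\le t}\omega_sW_s$. The MissCUSUM series is $T_t=\gamma_tG_t$, where
$$\gamma_t=\Bigl\{\frac{n_n}{n_t(n_n-n_t)}\Bigr\}^{1/2},\qquad G_t=\frac{n_t}{n_n}\sum_{s\le n}\omega_sX_s-\sum_{s\le t}\omega_sX_s .$$

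Adding an independent centred Gaussian sequence to $W$ makes it white with variance $2K^2$. Jensen's and Doob's inequalities therefore give $\max_{|t-z|\le m}|Z_t-Z_z|=O_P(K\sqrt m)$ for any deterministic $m$. In particular, $G_z=\{q/4+o_P(1)\}n\theta$.

Uniformly over $|t-z|\le H$, we have $\gamma_t/\gamma_z=1+O_P(H/n)$ and $G_t-G_z=Z_z-Z_t+O_P(H\theta)$. Since $H\theta=o(K\sqrt H)$, all these $T_t$ are positive with probability tending to one, and
$$(T_t-T_z)/\gamma_z=Z_z-Z_t+o_P(K\sqrt H).$$
The right-hand side is $o_P(K\sqrt H)$ uniformly over $|t-z|\le h$.

Given $\Omega$, the variable $Z_{z+H}-Z_z$ is centred Gaussian with variance at least $K^2\omega^\top B\omega$. Here $\omega=(\omega_{z+1},\dots,\omega_{z+H})^\top$, and $B$ is the Toeplitz matrix with symbol $\mathbb 1_E$. Since $E$ stays away from zero, $\mathbf 1^\top B\mathbf 1=O(1)$. The form $(\omega-q\mathbf 1)^\top B(\omega-q\mathbf 1)$ has mean $bq(1-q)H$ and variance $O(\|B\|_{\mathrm F}^2)=O(H)$.

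The conditional variance is thus at least $\{bq(1-q)-o_P(1)\}K^2H$. It follows that $T_{z+H}>\max_{|t-z|\le h}|T_t|$ with probability tending to $1/2$. ∎

### 5.4 Proof of Theorem 3

(a) Put $h=z_2-z_1$. We bound each term in (9), which is valid for either band. If $q_j\le q_*$, Proposition 3 bounds the $j$th term by $CK^{\epsilon-2}hq_j\theta_j^2$.

For the other rows, define $a'$ by $\widehat{a'}(\lambda)=\hat a(\lambda)\cos^{2L}(\lambda/2)$. Choose $L\le C\log(eK)$ so that the multiplier is at most $1/K$ off $E$. Then $\|a'\|_{1/f}^2\le h/K^2$. Also, $a-a'$ is bounded by $1$ and has at most $4L$ non-zero entries.

Now use $\mathcal I_S(a)\le2\mathcal I_S(a')+2\mathcal I_S(a-a')$, together with (5) and Proposition 3 with $\epsilon/2$. The $j$th term is at most $2h\theta_j^2/K^2+CK^\epsilon\psi(\theta_j,q_j)$. Since $q_j>q_*$ in these rows,
$$d_{\mathrm{TV}}^2\le CK^\epsilon\bigl(hK^{-2}\|\theta\|_{2,\boldsymbol q}^2+\Psi\bigr)\le1/4$$
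for small $c$. This proves (a).

(b) Consider a competing location $z+h$ with $h\ge1$. Locations to the left are handled by reversing time. Let $S$ be a $q$-random subset of $[\ell]$, and write $\mathcal I^{\mathrm H}$ for (4) computed with the high band.

If $S$ is non-empty, let $w$ attain $\mathcal I^{\mathrm H}_S(\mathbf 1)$, normalised so that $\sum_tw_t=1$. The sequence $w_t'=(-1)^tw_t$ satisfies $\|w'\|_f^2=1/\mathcal I_S^{\mathrm H}(\mathbf 1)$ and $\|w'\|_\infty\ge1/\ell$.

Put $R_s=\sum_{t=s+1}^{s+h}w'_t$ for $0\le s<\ell$. Every tail sum of $w'$ is a sum of at most $\ell$ of the $R_s$, and every entry is a difference of two tail sums. Hence $\max_s|R_s|\ge1/(2\ell^2)$, and (4) gives
$$\max_{0\le s<\ell}\mathcal I_S(\mathbb 1_{(s,s+h]})\ge\frac{\mathcal I_S^{\mathrm H}(\mathbf 1)}{4\ell^4}.$$
Bound the maximum by a sum and apply Proposition 2 with $\epsilon/2$. For each $x$ and $q$, some deterministic $s$ then satisfies
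$$\mathbb E\min\{1,x^2\mathcal I_S(\mathbb 1_{(s,s+h]})\}\ge cK^{-\epsilon}\psi(x,q).$$

Translate $s$ to $z$. The window remains inside $[n]$ because $n\tau\ge\ell$, and (4) is increasing in $S$. Thus, with $a=\mathbb 1_{(z,z+h]}$,
$$\mathbb E\min\{1,\theta_j^2\mathcal I_{S_j}(a)\}\ge cK^{-\epsilon}\psi(\theta_j,q_j)\quad\text{for every }j.$$
The probability that $z+h$ has likelihood at least that of $z$ is at most $\mathbb Ee^{-\Delta^2/8}$. By (6) and independence of the rows, this is at most $\exp(-cK^{-\epsilon}\Psi)$. A union bound proves (b). ∎

## Appendix: Auxiliary lemmas and proofs

**Lemma 1.** *Let $g\in\{f,1/f\}$, for either band, and partition $\mathbb Z$ into intervals of any common length $\ell\ge1$. If finitely many real sequences $a^{(i)}$ are supported on distinct intervals of this partition, then $\|\sum_ia^{(i)}\|_g^2\le D_\ell\sum_i\|a^{(i)}\|_g^2$.*

*Proof.* If a real sequence $a$ is supported on one interval, then $|\hat a(\lambda)|^2=Q(\cos\lambda)$ for a polynomial $Q$ of degree less than $\ell$. As a function of $\cos\lambda$, $g$ is constant on each of two intervals $J$, both of length at least $1-|\cos\pi b|$.

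Markov's inequality for polynomials states that $\max_J|Q'|\le2\ell^2|J|^{-1}\max_JQ$. It implies that $\int_JQ\ge|J|\max_JQ/(8\ell^2)$. Substituting $x=\cos\lambda$ gives $g|\hat a|^2\le(D_\ell/\ell)\|a\|_g^2$.

Let $e_1,\dots,e_\ell$ be a $\|\cdot\|_g$-orthonormal basis of the real sequences on one interval. Index the intervals consecutively from this one, and let $\alpha_{i,m}$ be the coefficients of $a^{(i)}$ in the translated basis. By the Cauchy–Schwarz inequality,
$$g\Bigl|\sum_i\hat a^{(i)}\Bigr|^2\le\Bigl(\sum_mg|\hat e_m|^2\Bigr)\sum_m\Bigl|\sum_i\alpha_{i,m}e^{\mathrm i\,i\ell\lambda}\Bigr|^2\le D_\ell\sum_m\Bigl|\sum_i\alpha_{i,m}e^{\mathrm i\,i\ell\lambda}\Bigr|^2 .$$
Integrating over $\lambda$ proves the claim. ∎

The next lemma constructs the favourable stretches of observations.

**Lemma 2.** *Let $E$ be the high band. Suppose that $r>0$, $F(q,r)=b$ and $\delta>0$. There are $c,C>0$, depending only on $b,q,\delta$, with the following property. If $y\ge1$, $\ell\ge C\log(ey)$ and $S$ is a $q$-random subset of $[\ell]$, then with probability at least $cy^{-r-\delta}$ there is a real $w$ supported on $S$ such that*
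$$\sum_tw_t=1,\qquad\sum_t|w_t|\le2,\qquad\sup_E|\hat w|\le1/y .$$

*Proof.* **A density profile.** On $[-1,1]$, define
$$\varphi_0(x)=\operatorname{arsech}|x|,\qquad\rho_0=\Pi_q(r\varphi_0),\qquad v_0=\int_{-1}^1\varphi_0(\rho_0-b).$$
The set $\{\varphi_0>s\}$ has length $2/\cosh s$. Hence $\int\varphi_0=\pi$, and $F(q,r)=b$ gives
$$\int_{-1}^1\log(1-q+qe^{r\varphi_0})=\pi rb,\qquad\int_{-1}^1\frac{\rho_0(x)}{\sqrt{1-x^2}}\,dx=\pi b. \tag{10}$$
The second identity uses the substitution $|x|=1/\cosh s$.

The Bernoulli Kullback–Leibler divergence satisfies $\mathrm{kl}(\rho_0,q)=r\varphi_0\rho_0-\log(1-q+qe^{r\varphi_0})$. So $\int\mathrm{kl}(\rho_0,q)=rv_0$, and in particular $v_0>0$. Put $\rho=\min\{1,(1+\eta)\rho_0\}$, with $\eta>0$ small enough that
$$\int_{-1}^1\mathrm{kl}(\rho,q)<(r+\delta/2)v_0. \tag{11}$$
The function $\rho$ is even, non-increasing in $|x|$ and locally Lipschitz on $(-1,1)$. It equals $1$ on some interval $[-x_0,x_0]$ with $0<x_0<1$.

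**Its potential.** Define
$$g(x,u)=\log\frac{1-xu+\sqrt{(1-x^2)(1-u^2)}}{|x-u|},\qquad v(x)=\int_{-1}^1g(x,u)\rho(u)\,du-\pi b\sqrt{1-x^2}.$$
Then $v$ is even and continuous. Since $g(0,\cdot)=\varphi_0$, we have $v(0)>v_0$.

To differentiate $v$, use $\partial_xg=-\sqrt{1-u^2}\big/\{\sqrt{1-x^2}\,(x-u)\}$, the evenness of $\rho$, and the identity $\mathrm{p.v.}\int_{-1}^1(x-u)^{-1}(1-u^2)^{-1/2}\,du=0$. For $0<x<1$, these give
$$v'(x)=-\frac{x}{\sqrt{1-x^2}}\Bigl\{\int_{-1}^1\frac{\rho(u)\,du}{\sqrt{1-u^2}}-\pi b+(1-x^2)\int_{-1}^1\frac{\rho(u)-\rho(x)}{x^2-u^2}\frac{du}{\sqrt{1-u^2}}\Bigr\}.$$
The first integral exceeds $\pi b$ by (10), and the last integrand is non-negative. So $v$ is strictly decreasing in $|x|$.

**The weights.** Let $L$ be large and, after a translation, work with $S\subseteq\{t:|t|<L\}$. On the open unit disc, put $x(\zeta)=2\zeta/(1+\zeta^2)$ and $\varsigma(\zeta)=(1-\zeta^2)/(1+\zeta^2)$. Let $a_t\in(-1,1)$ solve $x(a_t)=t/L$, and define
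$$B(\zeta)=\prod_{t\in S}\frac{\zeta-a_t}{1-a_t\zeta},\qquad c_t=\frac{e^{-\pi b\sqrt{L^2-t^2}}}{B'(a_t)}\quad(t\in S).$$
Both functions $\varsigma\pm\mathrm ix=(1\pm\mathrm i\zeta)/(1\mp\mathrm i\zeta)$ have positive real part. Hence $\exp\{L(\mathrm i\lambda x-\pi b\varsigma)\}$ has modulus at most $1$ when $|\lambda|\le\pi b$. Divide this function by $B$ and integrate over circles whose radii increase to $1$. Since $|B|=1$ on $\mathbb T$, the residue theorem gives
$$\Bigl|\sum_{t\in S}c_te^{\mathrm i\lambda t}\Bigr|\le1\qquad(|\lambda|\le\pi b). \tag{12}$$
Direct substitution shows that $g(t/L,s/L)=\log|(1-a_sa_t)/(a_t-a_s)|$. Therefore
$$\log|c_t|=\log(1-a_t^2)+\sum_{s\in S\setminus\{t\}}g(t/L,s/L)-\pi b\sqrt{L^2-t^2}.$$

**Change of measure.** Under a new law $\mathbb Q$, include each $t$ in $S$ independently with probability $\rho(t/L)$. The kernel $g$ is continuous off the diagonal, and $0\le g(x,u)\le\log(2/|x-u|)$. So the $\mathbb Q$-expectation of the last sum is $L\int g(t/L,u)\rho(u)\,du+o(L)$, uniformly in $t$. By Hoeffding's inequality and a union bound, with $\mathbb Q$-probability tending to one,
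$$\log|c_0|=Lv(0)+o(L),\qquad\max_{t\in S:\,|t|>x_0L}\log|c_t|\le Lv(x_0)+o(L).$$

Under $\mathbb Q$, every $t$ with $|t|\le x_0L$ belongs to $S$. The sign of $B'$ alternates at consecutive zeros, so $(-1)^tc_t$ has constant sign on this range. The remaining terms are negligible because $v(x_0)<v(0)$. For large $L$, we conclude that
$$\Bigl|\sum_t(-1)^tc_t\Bigr|\ge\frac12\sum_t|c_t|\ge e^{Lv_0}.$$
Take $w_t$ proportional to $(-1)^tc_t$, with sum $1$. Then $\sum_t|w_t|\le2$, and (12) gives $\sup_E|\hat w|\le e^{-Lv_0}$.

Let $\mathcal A$ be the event that weights with these properties exist. We have shown that $\mathbb Q(\mathcal A)\to1$. The data processing inequality gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal A)\log\{1/\mathbb P(\mathcal A)\}-\log2 .$$
Together with (11), this yields $\mathbb P(\mathcal A)\ge e^{-(r+\delta)v_0L}$ for all $L\ge L_0$, say. Finally, take $L=\max(L_0,\lceil v_0^{-1}\log y\rceil)$. ∎

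The last two lemmas show that the exponent in Lemma 2 cannot be improved.

**Lemma 3.** *Let $G$ be analytic near the closed unit disc, with $\operatorname{Re}G\ge0$ and $|\operatorname{Im}G|\le\pi/2$ on the disc. Put $m=\operatorname{Re}G(0)$. Let $\Phi$ be convex and continuously differentiable on $[0,\infty)$, with bounded derivative and $\Phi(0)=0$. Then*
$$\int_{\mathbb T}\Phi(\operatorname{Re}G)\le\frac{2m}\pi\int_0^\infty\frac{\Phi'(m+s)}{\cosh s}\,ds .$$

*Proof.* Extend $\Phi$ to an odd function. Let $Z$ be standard Cauchy and, for $|y|\le\pi/2$, put
$$\xi_y=\operatorname{arsinh}(Z\cos y),\qquad H(x+\mathrm iy)=\mathbb E\,\Phi(x+\xi_y).$$
For $|y|<\pi/2$, the density of $\xi_y$ is $\cos y\cosh s/\{\pi(\cosh^2s-\sin^2y)\}$. This is the sum of the two Poisson kernels of the strip $|y|<\pi/2$. Hence $H$ is harmonic in the strip, continuous on its closure and equal to $\Phi(x)$ on its edges. By symmetry, $H$ vanishes when $x=0$.

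On the half-strip $x>0$, the function $\Phi(x)-H(x+\mathrm iy)$ is bounded and subharmonic, with zero boundary values. It is therefore non-positive. Writing $G(0)=m+\mathrm iy$ and applying the mean value property to $H\circ G$, we obtain
$$\int_{\mathbb T}\Phi(\operatorname{Re}G)\le H(G(0))=\int_0^m\mathbb E\,\Phi'(|x+\xi_y|)\,dx\le m\,\mathbb E\,\Phi'(m+|\xi_0|).$$
The last step uses $|\xi_y|\le|\xi_0|$ and the monotonicity of $\Phi'$ on $[0,\infty)$. The result follows because $|\xi_0|$ has density $2/(\pi\cosh s)$. ∎

**Lemma 4.** *Suppose that $q,\beta\in(0,1)$, $r\in(0,2]$ and $F(q,r)<\beta$. Let $P=2L+1$, and let $S$ be a $q$-random subset of $\{t:0<|t|\le L\}$. Let $\mathcal M$ be the minimum of $\max_{\mathbb T}|T|$ over complex polynomials $T$ of degree at most $\beta P$ satisfying*
$$T(1)=1,\qquad T(e^{2\pi\mathrm it/P})=0\quad(t\in S),$$
*with $\mathcal M=\infty$ if there is none. There is $c_0>0$, depending only on $q,r,\beta$, such that for every $\eta>0$, $L\ge1$ and $y\ge1$,*
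$$\mathbb P(\mathcal M>y)\le Ce^{\eta P}\bigl(y^{-r}+e^{-c_0P}\bigr),$$
*where $C$ depends only on $q,r,\beta,\eta$.*

*Proof.* Put $d=\lfloor\beta P\rfloor$, $\zeta_t=e^{2\pi\mathrm it/P}$ and $R=e^{-\eta/4}$. For $\zeta,\xi\in\mathbb T$, let
$$\kappa(\zeta,\xi)=\log\Bigl|\frac{1-R\bar\zeta\xi}{1-R\xi}\Bigr| .$$
For a probability measure $\alpha$ on $\mathbb T$, the function $\int\kappa(\zeta,\cdot)\,d\alpha(\zeta)$ has mean zero. Subtract its minimum to obtain a function $\varphi\ge0$, and write $m(\varphi)$ for the mean of $\varphi$. Let $\mathcal G$ be the class of all such $\varphi$. This class is uniformly bounded and uniformly Lipschitz, and it does not depend on $L$. Put
$$\Xi_\varphi=\sum_{t\in S}\varphi(\zeta_t)-d\,m(\varphi).$$

**Duality.** Suppose that $|S|\le d$. Apply the minimax theorem for continuous kernels on compact sets, with $\nu$ ranging over probability measures on $\mathbb T$. It gives
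$$\min_\nu\max_{\zeta\in\mathbb T}\Bigl\{\sum_{t\in S}\kappa(\zeta,\zeta_t)+(d-|S|)\int\kappa(\zeta,\xi)\,d\nu(\xi)\Bigr\}=\sup_{\varphi\in\mathcal G}\Xi_\varphi .$$
Place $d-|S|$ points $\xi_i$ at equally spaced quantiles of a minimising $\nu$. Replacing the integral term by $\sum_i\kappa(\zeta,\xi_i)$ changes it by at most the total variation of $\kappa(\zeta,\cdot)$, which is at most $C$. Consider the admissible polynomial
$$T(\zeta)=\prod_{t\in S}\frac{1-\zeta\bar\zeta_t}{1-\bar\zeta_t}\ \prod_i\frac{1-R\zeta\bar\xi_i}{1-R\bar\xi_i}.$$
The function $h(\xi)=\sqrt R\,|1-\xi|/|1-R\xi|$ is at most $1$ on $\mathbb T$, and
$$\prod_{0<|t|\le L}h(\zeta_t)=\frac{R^LP}{1+R+\dots+R^{P-1}}\ge R^L .$$
The factor of $T$ indexed by $t$ has modulus $e^{\kappa(\zeta,\zeta_t)}h(\zeta\bar\zeta_t)/h(\zeta_t)$. Consequently,
$$\log\mathcal M\le\sup_{\varphi\in\mathcal G}\Xi_\varphi+L\log(1/R)+C.$$
Let $\mathcal G_0\subseteq\mathcal G$ be a finite $(\eta/8)$-net in the supremum norm. Its size does not depend on $L$, and
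$$\log\mathcal M\le\max_{\varphi\in\mathcal G_0}\Xi_\varphi+\eta P/2+C. \tag{13}$$

**Exponential moments.** Fix $\varphi\in\mathcal G_0$ and write $m=m(\varphi)$. For $s\in[0,2]$, put $\Phi_s(x)=\log(1-q+qe^{sx})-s\beta x$. Comparing a Riemann sum with its integral gives
$$\log\mathbb Ee^{s\Xi_\varphi}\le P\int_{\mathbb T}\Phi_s(\varphi)+C. \tag{14}$$

For $\zeta\in\mathbb T\setminus\{1\}$, the map $\xi\mapsto(1-\bar\zeta\xi)/(1-\xi)$ sends the unit disc to a half-plane bounded by a line through the origin. Its argument therefore varies in an interval of length $\pi$. Hence, for a suitable real $y_0$, the function
$$G(\xi)=m+\mathrm iy_0+\int\log\frac{1-R\bar\zeta\xi}{1-R\xi}\,d\alpha(\zeta)$$
satisfies the assumptions of Lemma 3, and $\operatorname{Re}G=\varphi$ on $\mathbb T$.

Put $m_0=4\{\beta-F(q,r)\}/r$. If $m\le m_0$, then Lemma 3 and the bound $\Pi_q'\le1/4$ give
$$\int_{\mathbb T}\Phi_r(\varphi)\le mr\{F(q,r)+rm/4-\beta\}\le0 .$$

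If $m>m_0$, use Hoeffding's lemma, which gives $\Phi_s(x)\le-s(\beta-q)x+s^2x^2/8$. Here $\beta>F(q,r)>q$. The real and imaginary parts of $G$ have the same variance on $\mathbb T$, so $\int\varphi^2\le m^2+\pi^2/4$. With $s=4(\beta-q)m/(m^2+\pi^2/4)\le2$, we obtain
$$\int_{\mathbb T}\Phi_s(\varphi)\le-\frac{2(\beta-q)^2m_0^2}{m_0^2+\pi^2/4}=:-c_0 .$$

In either case, (14) and Markov's inequality yield
$$\mathbb P\bigl(\Xi_\varphi>\log y-\eta P/2-C\bigr)\le Ce^{\eta P}\bigl(y^{-r}+e^{-c_0P}\bigr).$$
Sum this over $\mathcal G_0$ and apply (13). The remaining event satisfies $\mathbb P(|S|>d)\le e^{-2(\beta-q)^2P}\le e^{-c_0P}$, which completes the proof. ∎
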